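\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Prob}{\mathrm{Prob}^{1}(\Omega)}

\begin{document}

\title{Entropy Martingale Optimal Transport Duality\\ by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Doldi and Frittelli which identifies the value $(A)$ of an Entropy Martingale Optimal Transport problem with a nonlinear subhedging value $(B)$. The theorem is obtained in full: the path space may be noncompact, the cost is lower semicontinuous and may be infinite, the dynamic gains form an arbitrary convex cone, and $(A)$ is attained when finite. The optimal measure comes from one Hahn--Banach separation on the one-point compactification of the path space. We need no representation theorem for concave functionals, no minimax theorem, no compactness of sets of measures and no preliminary duality for continuous costs.
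\end{abstract}

\section{Introduction}

This note contains an elementary proof of the Entropy Martingale Optimal Transport (EMOT) duality
\begin{equation}
A:=\inf_{Q\in \Prob\cap\cA^{\circ}}\left(E_Q[c]+\cD(Q)\right)
=\sup_{z\in-\cA}\ \sup_{\varphi\in\mathbf{\Phi}_z(c)}S^U(\varphi)=:B,
\label{AB}
\end{equation}
due to Doldi and Frittelli \cite{DF}, Theorem 2.11.\footnote{The symbols are defined in Section \ref{setting}. Statement numbers from \cite{DF}, and all comparisons with it, refer to the arXiv version dated September 30, 2021.} In $(B)$ the claim $c$ is subhedged by options $\varphi$, which are valued by a concave rule $S^U$, and by a dynamic gain $z$. In $(A)$ its expectation is minimized together with a penalty $\cD$ conjugate to $U$. If the cone $\cA$ consists of the stochastic integrals, the infimum runs over the martingale measures.

\subsection{Proofs of the pathwise pricing-hedging duality}

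\paragraph{The sublinear case}
For prescribed marginals, Beiglb\"ock et al.\ \cite{BHP} deduced the duality from classical transport duality and a minimax theorem. A Hahn--Banach proof in a weighted space of continuous functions appears in Beiglb\"ock et al.\ \cite{BNT}. The method closest to ours is that of Acciaio et al.\ \cite{ABPS}, Proposition 2.3. They separate the convex hull of finitely many payoffs from an open positive cone, working on the Stone--\v{C}ech compactification, and control the mass at infinity by an option of superlinear growth. Prokhorov's Theorem then takes them to infinitely many constraints, and a further approximation to semicontinuous claims. They also show that calls with vanishing prices can replace the superlinear option.

\paragraph{The convex case}
Cheridito et al.\ \cite{CKT}, Theorem 2.1 and Proposition 2.3, prove a closely related duality for a general convex set of gains. They first represent the hedging functional on continuous claims, and then reach real valued semicontinuous claims through compactness of the sublevel sets of the penalty. The proof of \eqref{AB} in \cite{DF}, where marginals are penalized in the spirit of Liero et al.\ \cite{LMS}, has the same two stages; its ingredients are listed in Table \ref{tab}. For compact path spaces, the first version of \cite{DF} used a minimax argument. Dualities for other martingale problems with relaxed marginals were later obtained by Chung and Trinh \cite{CT}, Liang et al.\ \cite{LNST} and Chen et al.\ \cite{CXZ}.

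\subsection{EMOT by a single separation}

We collect options, their valuations and dynamic gains in one convex set $\cG$ of continuous functions, so that $B=\sup_{g\in\cG}\inf_\Omega(c+g)$. What has to be found is a probability $Q$ with
\begin{equation}
E_Q[c+g]\le B\qquad\forall\,g\in\cG. \label{goal}
\end{equation}
On $\Omega\cup\{\infty\}$ we separate the \emph{continuous minorants} of all the functions $c+g-B$ from the strictly positive functions. By monotone convergence, the separating probability satisfies \eqref{goal} whenever $c+g$ tends to $+\infty$ at infinity. This restriction is harmless: any $g$ acquires that property once it is mixed with an arbitrarily small proportion of a suitable cheap tail option. The measure is thus chosen once, for the given $c$, and all limits are taken with this measure fixed.

The single convex set of gains and the type of tail condition come from \cite{CKT}. Separation on a compactification, with a growing option to control infinity, is in \cite{ABPS}. For compact $\Omega$, \eqref{goal} is a classical minimax statement (see Fan \cite{Fan}), and small convex perturbations are a standard device. Our contribution is to combine minorants and perturbations so that the second stage of the earlier proofs, and the representation theory in the first, are no longer needed.

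\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.5cm}|p{4.7cm}|p{3.4cm}}
TASK & IN \cite{DF} & HERE\\ \hline
Dual element & Extended Namioka--Klee Theorem and conjugate of the subhedging value (Lemmas 2.18, 2.20) & One separation\\
Countable additivity & Tightness estimate, Dini and Daniell--Stone (Lemma 2.22, Proposition A.5) & Riesz on a compact space\\
Semicontinuous cost and attainment & Weak$^*$ compact sublevel sets, bounds on a sequence of optimizers and passage to the limit (Lemmas 2.24, 2.25) & Monotone convergence and $\varepsilon\downarrow0$, for one fixed measure\\
Norm continuity & Extended Namioka--Klee Theorem & Concavity in one real variable
\end{tabular}
\caption{The two proofs of \eqref{AB}.}\label{tab}
\end{table}

\section{The Entropy Martingale Optimal Transport Duality}

\subsection{Setting}\label{setting}

We keep the framework of \cite{DF}. Given $d,T\ge1$ and nonempty closed sets $K_t^j\subseteq\R$, let
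\[
\Omega:=\prod_{t=0}^T\prod_{j=1}^dK_t^j,\qquad
w(x):=1+\sum_{t=0}^T\sum_{j=1}^d|x_t^j|,\qquad
\|\phi\|:=\sup_{x\in\Omega}\frac{|\phi(x)|}{w(x)}.
\]
The Borel functions $\phi:\Omega\to\R$ with $\|\phi\|<+\infty$ form the space $B_{0:T}$. Those which are continuous and depend only on $x_0,\dots,x_t$ form the subspace $C_{0:t}$. We write $\Prob$ for the Borel probabilities $Q$ on $\Omega$ with $E_Q[w]<+\infty$. Inequalities between functions are pointwise, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

Static positions belong to $\cE:=\cE_0\times\dots\times\cE_T$, where each $\cE_t$ is a vector space with $\R\subseteq\cE_t\subseteq C_{0:t}$. The total payoff of $\varphi\in\cE$ is $\overline\varphi:=\sum_{t=0}^T\varphi_t$. A functional $U:\cE\to[-\infty,+\infty)$ determines a certainty equivalent and a penalty:
\begin{align*}
S^U(\varphi)&:=\sup_{\beta\in\R^{T+1}}\Big(U(\varphi+\beta)-\sum_{t=0}^T\beta_t\Big),&&\varphi\in\cE,\\
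\cD(Q)&:=\sup_{\varphi\in\cE}\big(U(\varphi)-E_Q[\overline\varphi]\big),&&Q\in\Prob.
\end{align*}
Dynamic trading is described by a convex cone $\cA\subseteq C_{0:T}$. For $Q\in\Prob$, the notation $Q\in\cA^\circ$ means that $E_Q[a]\le0$ for all $a\in\cA$.

\begin{definition}
The nonlinear subhedging value of $c:\Omega\to(-\infty,+\infty]$ is
\[
\fP(c):=\sup_{z\in-\cA}\ \sup_{\varphi\in\mathbf{\Phi}_z(c)}S^U(\varphi),
\]
where $\mathbf{\Phi}_z(c):=\{\varphi\in\cE\mid S^U(\varphi)>-\infty,\ \overline\varphi+z\le c\}$.
\end{definition}

\begin{example}
(Martingale measures) Let $\cA$ consist of the functions
\[
\sum_{t=0}^{T-1}\Delta_t(x_0,\dots,x_t)\cdot(x_{t+1}-x_t),
\]
with $\Delta_t$ bounded, continuous and $\R^d$-valued. Then $\Prob\cap\cA^\circ$ is the set of martingale measures for the canonical process (\cite{DF}, Example 2.4).
\end{example}

\subsection{The main result}

The hypotheses and conclusions below are those of Assumption 2.8 and Theorem 2.11 in \cite{DF}.

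\begin{assumption}\label{ass}\
\begin{itemize}
\item[(i)] $U$ is concave, $U(0)\in\R$, and the convex cone $\cA$ contains $0$.
\item[(ii)] For each $n\ge1$ there are a compact set $\mathfrak K(n)=\mathfrak K_0(n)\times\dots\times\mathfrak K_T(n)\subseteq\Omega$ and an $f^n\in\cE$ with nonnegative components, such that
\[
\overline{f^n}\ge w\ \text{ on }\Omega\setminus\mathfrak K(n)
\qquad\text{and}\qquad
\lim_nU(-\Gamma f^n)=0\quad\forall\,\Gamma>0.
\]
\end{itemize}
\end{assumption}

\begin{theorem}[Doldi and Frittelli]\label{main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If some $\widehat c\in B_{0:T}$ has $\fP(\widehat c)<+\infty$, then on $B_{0:T}$ the functional $\fP$ is real valued, nondecreasing, concave, norm continuous and cash additive, the last property meaning $\fP(c+r)=\fP(c)+r$ for $r\in\R$.
\item[(ii)] If $c:\Omega\to(-\infty,+\infty]$ is lower semicontinuous and $c\ge-Lw$ for some $L\in[0,+\infty)$, then
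\begin{equation}
\fP(c)=\inf_{Q\in\Prob\cap\cA^\circ}\big(E_Q[c]+\cD(Q)\big),\label{duality}
\end{equation}
and the infimum is attained whenever $\fP(c)<+\infty$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \protect\ref{main}}

Lemma \ref{rewrite} translates the definitions, and Lemma \ref{separation} constructs the optimizer. The three textbook facts used in the latter are stated in the Appendix. Assumption \ref{ass} is in force throughout. Set
\[
\cG:=\big\{u-\overline\psi+a\ \big|\ \psi\in\cE,\ u\in\R,\ u\le U(\psi),\ a\in\cA\big\}\subseteq C_{0:T}.
\]
This set contains the constant $U(0)$. It is convex, because $U$ is concave and $\cA$ is convex.

\begin{lemma}\label{rewrite}\
\begin{itemize}
\item[(a)] $\fP(c)=\sup_{g\in\cG}\inf_\Omega(c+g)$ for every $c:\Omega\to(-\infty,+\infty]$.
\item[(b)] For $Q\in\Prob$, $\sup_{g\in\cG}E_Q[g]$ equals $\cD(Q)$ if $Q\in\cA^\circ$, and $+\infty$ otherwise.
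\item[(c)] For every $\Gamma>0$ there are $k\in\cG$ and $b\in\R$ with $k\ge-1$ and $k\ge\Gamma w-b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Insert the definition of $S^U$ into that of $\fP$, and substitute $\psi=\varphi+\beta$, $r=-\sum_t\beta_t$, $a=-z$. Terms equal to $-\infty$ do not affect a supremum, so
\[
\fP(c)=\sup\big\{U(\psi)+r\ \big|\ \psi\in\cE,\ U(\psi)\in\R,\ a\in\cA,\ r\in\R,\ r\le c-\overline\psi+a\big\}.
\]
The supremum over $r$ is $\inf_\Omega(c+U(\psi)-\overline\psi+a)$, and replacing $U(\psi)$ by a smaller $u$ cannot increase it.

(b) The supremum equals $\cD(Q)+\sup_{a\in\cA}E_Q[a]$, with $\cD(Q)\ge U(0)>-\infty$. As $\cA$ is a cone, the last term is $0$ if $Q\in\cA^\circ$ and $+\infty$ otherwise.

(c) Choose $n$ with $U(-\Gamma f^n)\ge-1$. Then $k:=\Gamma\overline{f^n}-1$ belongs to $\cG$ and $k\ge-1$. The continuous function $k-\Gamma w$ is at least $-1$ outside the compact set $\mathfrak K(n)$, so it is bounded below.
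\end{proof}

\begin{lemma}\label{separation}
Let $c$ be as in Theorem \ref{main} (ii) and put $m:=\fP(c)$. Then $m>-\infty$. If $m<+\infty$, there is $Q\in\Prob$ such that $E_Q[c]+E_Q[g]\le m$ for all $g\in\cG$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: perturbation. For $g\in\cG$ and $\varepsilon\in(0,1)$, take $k,b$ from Lemma \ref{rewrite} (c) with $\Gamma=(L+\|g\|+1)/\varepsilon$, and let
\[
h_{g,\varepsilon}:=c+(1-\varepsilon)g+\varepsilon k.
\]
By convexity $h_{g,\varepsilon}\in c+\cG$. Since $c+(1-\varepsilon)g\ge-(L+\|g\|)w$, the two bounds on $k$ give
\begin{equation}
h_{g,\varepsilon}\ge w-\varepsilon b
\qquad\text{and}\qquad
h_{g,\varepsilon}\ge c+(1-\varepsilon)g-\varepsilon.\label{bounds}
\end{equation}
In particular $m\ge\inf_\Omega h_{g,\varepsilon}>-\infty$ by Lemma \ref{rewrite} (a). From now on let $m<+\infty$.

\textbf{Step 2}: separation. As $\Omega$ is closed, $\Omega_\infty:=\Omega\cup\{\infty\}$ is a closed subset of the sphere $\R^{d(T+1)}\cup\{\infty\}$, hence a compact metric space. In the space $\mathcal C(\Omega_\infty)$ of real continuous functions with the supremum norm, consider
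\[
\cN:=\{\phi\in\mathcal C(\Omega_\infty)\mid m+\phi\le c+g\text{ on }\Omega\text{ for some }g\in\cG\}.
\]
This set is convex, and it contains a constant by Step 1. No $\phi\in\cN$ is strictly positive on $\Omega_\infty$, for otherwise $\inf_\Omega(c+g)\ge m+\min\phi>m$, against Lemma \ref{rewrite} (a). The strictly positive functions form an open convex set. Theorem \ref{HB} therefore provides a continuous linear $\lambda$ and a $\gamma\in\R$ with
\[
\lambda(\phi)\le\gamma<\lambda(\chi)\qquad\text{for all }\phi\in\cN\text{ and all strictly positive }\chi\in\mathcal C(\Omega_\infty).
\]
Thus $\lambda\ne0$. Replacing $\chi$ by $s\chi$, we get $\gamma\le0$ as $s\downarrow0$, and $\lambda(\chi)\ge0$ as $s\uparrow+\infty$. By continuity $\lambda$ is positive. After normalization, Theorem \ref{Riesz} represents it by a Borel probability $Q$ on $\Omega_\infty$, and
\begin{equation}
E_Q[\phi]\le0\qquad\forall\,\phi\in\cN.\label{neg}
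\end{equation}

\textbf{Step 3}: conclusion. Fix $g\in\cG$ and $\varepsilon\in(0,1)$, and extend $h:=h_{g,\varepsilon}$ by $h(\infty):=+\infty$. Since $w(x)\to+\infty$ as $|x|\to\infty$, the first bound in \eqref{bounds} shows that $h$ is lower semicontinuous and bounded below on $\Omega_\infty$. Lemma \ref{Baire} gives $h_n\in\mathcal C(\Omega_\infty)$ with $h_n\uparrow h$. Each $h_n-m$ lies in $\cN$, so \eqref{neg} and monotone convergence yield
\[
E_Q[h]\le m.
\]
This forces $Q(\{\infty\})=0$ and, by the first bound in \eqref{bounds}, $E_Q[w]<+\infty$. Hence $Q\in\Prob$, $E_Q[g]$ is finite and $E_Q[c]>-\infty$. The second bound now gives
\[
E_Q[c]+(1-\varepsilon)E_Q[g]-\varepsilon\le m.
\]
The measure $Q$ depends neither on $g$ nor on $\varepsilon$, and we let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Item (ii)}. For $Q\in\Prob\cap\cA^\circ$ and $g\in\cG$, Lemma \ref{rewrite} (b) gives
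\[
\inf_\Omega(c+g)\le E_Q[c]+E_Q[g]\le E_Q[c]+\cD(Q).
\]
By Lemma \ref{rewrite} (a), this proves ``$\le$'' in \eqref{duality}, and settles the case $\fP(c)=+\infty$. Otherwise, the measure from Lemma \ref{separation} satisfies
\[
E_Q[c]+\sup_{g\in\cG}E_Q[g]\le\fP(c)<+\infty.
\]
The supremum is then finite, so by Lemma \ref{rewrite} (b) we have $Q\in\cA^\circ$ and $E_Q[c]+\cD(Q)\le\fP(c)$. Thus \eqref{duality} holds and $Q$ is a minimizer.

\textbf{Item (i)}. Monotonicity and cash additivity can be read off Lemma \ref{rewrite} (a). Since $\fP(-\|\widehat c\|w)\le\fP(\widehat c)<+\infty$, Item (ii) supplies a $Q\in\Prob\cap\cA^\circ$ with $\cD(Q)<+\infty$. For any $c\in B_{0:T}$, Lemma \ref{separation} and Item (ii) then give
\[
-\infty<\fP(-\|c\|w)\le\fP(c)\le\fP(\|c\|w)\le\|c\|E_Q[w]+\cD(Q)<+\infty.
\]
For $c_1,c_2\in B_{0:T}$, $g_1,g_2\in\cG$ and $\alpha\in(0,1)$, the choice $g=\alpha g_1+(1-\alpha)g_2$ in Lemma \ref{rewrite} (a) shows that
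\[
\fP(\alpha c_1+(1-\alpha)c_2)\ge\alpha\inf_\Omega(c_1+g_1)+(1-\alpha)\inf_\Omega(c_2+g_2).
\]
Taking suprema over $g_1,g_2$ proves concavity. Finally, for fixed $c\in B_{0:T}$, the function $p(s):=\fP(c+sw)$ is finite and concave on $\R$, hence continuous. If $\|c'-c\|\le s$, then $p(-s)\le\fP(c')\le p(s)$. Letting $s\downarrow0$ proves norm continuity at $c$.
\end{proof}

\begin{remark}
The number $-1$ in Lemma \ref{rewrite} (c) could be any constant independent of $\Gamma$, as it is multiplied by $\varepsilon$ in \eqref{bounds}. The limit in Assumption \ref{ass} (ii) can therefore be weakened to
\[
\inf_{\Gamma>0}\ \sup_nU(-\Gamma f^n)>-\infty.
\]
For compact $\Omega$ this holds with $\mathfrak K(n)=\Omega$ and $f^n=0$, so Assumption \ref{ass} (i) alone suffices.
\end{remark}

\begin{remark}
The argument also bypasses two points of the proof in \cite{DF} that would need an adjustment. In Lemma 2.24 there, sequential compactness is derived from separability of $C_{0:T}$. This space is isometric to the space of bounded continuous functions on $\Omega$, and so is separable only for compact $\Omega$. In Lemma 2.25, the valuation functional is applied to multiples of $\sum_j|x_t^j|$, which are not assumed to lie in $\cE_t$.
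\end{remark}

\appendix
\section{Appendix}

\begin{theorem}[Hahn--Banach]\label{HB}
Let $N$ and $O$ be disjoint nonempty convex subsets of a real normed space, with $O$ open. There are a continuous linear functional $\lambda$ and a $\gamma\in\R$ such that $\lambda(\phi)\le\gamma<\lambda(\chi)$ for all $\phi\in N$ and $\chi\in O$.
\end{theorem}

\begin{proof}
See \cite{RudinFA}, Theorem 3.4 (a).
\end{proof}

\begin{theorem}[Riesz]\label{Riesz}
If $\mathbb X$ is a compact metric space, every positive linear functional on $\mathcal C(\mathbb X)$ is the integral with respect to a finite nonnegative Borel measure.
\end{theorem}

\begin{proof}
See \cite{RudinRCA}, Theorem 2.14.
\end{proof}

\begin{lemma}[Baire]\label{Baire}
Let $(\mathbb X,\rho)$ be a metric space and let $h:\mathbb X\to(-\infty,+\infty]$ be lower semicontinuous and bounded below. Then $h$ is the pointwise limit of a nondecreasing sequence of real continuous functions.
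\end{lemma}

\begin{proof}
We may suppose $h\ge0$. The functions
\[
h_n(x):=\inf_{y\in\mathbb X}\big(\min(h(y),n)+n\rho(x,y)\big)
\]
are real valued and $n$-Lipschitz, and $h_n\le h_{n+1}\le h$. If $r<h(x)$, then $h>r$ on a ball of some radius $\delta>0$ around $x$. Hence $h_n(x)\ge\min(r,n,n\delta)$, which equals $r$ for large $n$.
\end{proof}

\end{document}
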